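# Exact Approximation Classes of Networks with Activations in Time and Frequency: Six Layers on L²(ℝ) and a Sharp Threshold in Prime Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A phase-homogeneous activation function commutes with all time-frequency shifts, whether it is applied to a signal or to its Fourier transform. We determine what networks built from these two operations can approximate on $L^2(\mathbb R)$, uniformly on compact sets. The activation may be any nonlinear phase-homogeneous Lipschitz function of the form $\alpha z+O(|z|^2)$ near zero. With scalar weights and six hidden layers of arbitrary width, the limits are exactly the continuous maps that commute with all time-frequency shifts and with the reflection. One fixed additional input channel removes the reflection constraint. For every proper closed subgroup $\Lambda\subset\mathbb R^2$, first-layer weights from the adjoint group yield exactly the continuous phase-homogeneous $\Lambda$-equivariant maps. The proof rests on a rigidity theorem for subspaces that are stable under a nonlinearity in both time and frequency. The finite model behaves differently. For primes $p\ge5$, scalar-weight networks on $\mathbb C^p$ of unrestricted depth reach all continuous maps commuting with time-frequency shifts, phases and the reflection if and only if they use at least $p$ of the $p+1$ standard mutually unbiased bases.

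**Keywords:** equivariant networks; time-frequency shifts; universal approximation; rigidity; mutually unbiased bases

**MSC:** 68T07; 42A38; 41A65; 42C15

## 1. Introduction

Building the symmetries of a problem into a neural network is a standard way to reduce what the network has to learn. For acoustic, radar and communication signals, the basic symmetries are delays, frequency offsets and the overall phase. Few layers respect all three, so it is natural to ask whether networks made of such layers remain universal.

General universality theorems for equivariant networks [1–3] use learned filters to lift a signal to a function on the group. For time-frequency shifts, the hidden features then live on the time-frequency plane, and have size $N^2$ for signals of length $N$. Fourier neural operators [4,5] stay in the signal domain, but their multipliers do not commute with modulations. For finite permutation groups, Pacini et al. [6] show that sufficiently deep networks approximate everything that their entry-wise separation relation permits. That relation, and the depth required, remain to be determined for each architecture.

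The closest work is that of Lee [7], who considers subgroups $\Lambda\subset\mathbb Z_N\times\mathbb Z_N$ and keeps hidden features of size $N$. His linear layers are combinations of time-frequency shifts that commute with $\Lambda$. His activation commutes with phase factors, and therefore with modulations. For the cyclic groups $\langle(1,s)\rangle$, he obtains universality by conjugating to a convolutional network and applying Voigtlaender's theorem [8]. The method needs $\Lambda$ to permute the coordinates freely. For the full group, the admissible linear layers are scalar, and such a network acts on each sample separately.

We show that on the real line this obstacle disappears once the activation is also applied to the Fourier transform. Let $\mathcal H=L^2(\mathbb R)$, let $\mathbb T$ be the unit circle, and put

$$\pi(a,b)x(t)=e^{2\pi ibt}x(t-a),\qquad Rx(t)=x(-t).$$

For a closed subgroup $\Lambda\subset\mathbb R^2$, the adjoint group $\Lambda^\circ$ consists of all $\mu$ such that $\pi(\mu)$ commutes with $\pi(\Lambda)$. A map $F$ is *phase homogeneous* if $F(cx)=cF(x)$ for $c\in\mathbb T$.

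We call $\sigma:\mathbb C\to\mathbb C$ *admissible* if it is phase homogeneous, Lipschitz and not linear, and if $\sigma(z)=\alpha z+O(|z|^2)$ as $z\to0$ for some $\alpha\in\mathbb C$. Examples are $z/(1+|z|)$ and the modReLU function [9]

$$s_\eta(z)=(|z|-\eta)_+\,z/|z|,\qquad \eta>0 .$$

We let $\sigma$ act pointwise on $\mathcal H$ and write $\hat\sigma=\mathcal F^{-1}\sigma\mathcal F$, where $\mathcal F$ is the Fourier transform. Our networks are

$$x\mapsto W_6\,\hat\sigma\,W_5\,\sigma\,W_4\,\hat\sigma\,W_3\,\sigma\,W_2\,\hat\sigma\,W_1\,\sigma\,W_0\,x. \tag{1}$$

Here $W_0$ produces finitely many channels, and $W_1,\dots,W_6$ are complex matrices of arbitrary size that mix the channels. Approximation always means uniform approximation on compact sets.

**Theorem 1** (see Section 3.4). *Let $\sigma$ be admissible and let $F:\mathcal H\to\mathcal H$ be continuous.*

1. *Networks (1) with scalar entries in $W_0$ approximate $F$ if and only if $F$ commutes with $R$ and with all $\pi(\lambda)$, $\lambda\in\mathbb R^2$.*
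2. *Let $\Lambda\ne\mathbb R^2$ be a closed subgroup. Networks (1) with entries of $W_0$ in $\operatorname{span}\pi(\Lambda^\circ)$ approximate $F$ if and only if $F$ is phase homogeneous and commutes with $\pi(\Lambda)$.*
3. *There is a fixed continuous map $B:\mathcal H\to\mathcal H$ such that networks (1) with entries of $W_0$ in $\operatorname{span}\{\mathrm{id},B\}$ approximate $F$ if and only if $F$ commutes with all $\pi(\lambda)$, $\lambda\in\mathbb R^2$.*

The networks in part 1 contain no filter, window, pooling or bias, and their depth does not depend on the target or the accuracy. The number of domains is minimal, since networks using only $\sigma$ act pointwise. The main ingredient is a rigidity theorem, whose simplest case is the following.

**Theorem 2** (see Theorem 4 and Corollary 1). *Let $\sigma$ be admissible. The closed subspaces of $\mathcal H$ that are mapped into themselves by both $\sigma$ and $\hat\sigma$ are $\{0\}$, $\mathcal H$, and the eigenspaces of the operators $\pi(\lambda)R$.*

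The moduli $|x|$ and $|\hat x|$ do not determine a signal up to symmetry; this is the negative answer to Pauli's problem (see [10]). Theorem 4 shows that four alternating layers remove every such ambiguity. Its proof shows that certain changes of variable must be affine. This recalls the Beurling–Helson theorem [11], although our argument is local and algebraic.

In the finite setting of [7], no fixed number of domains suffices. For a prime $p$, the eigenbases of the $p+1$ cyclic subgroups of order $p$ in $\mathbb Z_p\times\mathbb Z_p$ provide $p+1$ domains in which $\sigma$ can be applied.

**Theorem 3** (see Section 4). *Let $\sigma$ be admissible, let $p\ge5$ be prime, and let $\mathcal L$ be a set of these bases. Networks on $\mathbb C^p$ with scalar weights, activations in the bases of $\mathcal L$, and arbitrary depth approximate all continuous maps commuting with time-frequency shifts, phases and the reflection if and only if $|\mathcal L|\ge p$. They approximate no other maps.*

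### Organization of the Paper

Section 2 introduces relations between channels and describes the effect of one layer. Section 3 proves the rigidity theorem and deduces Theorem 1. Section 4 treats prime dimensions, and Section 5 discusses limitations. Appendix A contains a lemma on activation functions.

## 2. Time-Frequency Shifts and Activation Functions

### 2.1. Relations between Channels

We write $e(u)=e^{-2\pi iu}$ and $\hat x(\xi)=\int x(t)e(t\xi)\,dt$. Let $\mathcal G$ be the group of operators $c\pi(\lambda)$ and $c\pi(\lambda)R$, with $c\in\mathbb T$ and $\lambda\in\mathbb R^2$. On both $x$ and $\hat x$, an element of $\mathcal G$ acts by an isometric change of variable and a unimodular factor. It therefore commutes with every phase-homogeneous function applied pointwise in either domain.

We use three standard facts: $\Lambda^{\circ\circ}=\Lambda$ for closed subgroups; $\pi(\lambda)$ has no eigenvector if $\lambda\ne0$; and the commutators of time-frequency shifts exhaust $\mathbb T$. By the last fact, a map commuting with all $\pi(\lambda)$ is phase homogeneous.

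**Definition 1.** *A* relation *on $\mathcal H^n$ is an equation $f_l=\gamma f_k$, where $\gamma\in\mathcal G$ and the channels $k,l$ may coincide. For a subspace $V\subset\mathcal H^n$, we denote by $V^\sharp$ the set of all $f\in\mathcal H^n$ that satisfy every relation holding on $V$.*

The equation $f_k=0$ is the relation $f_k=-f_k$. The space $V^\sharp$ is closed, contains $V$, and is stable under $\sigma$ and $\hat\sigma$.

### 2.2. The Effect of One Layer

The function $\sigma(2z)-2\sigma(z)$ is $O(|z|^2)$ near zero. It is not identically zero, since otherwise $\sigma(z)=2^k\sigma(2^{-k}z)\to\alpha z$. A network with this activation is also a $\sigma$-network of the same depth. When proving density statements, we may therefore assume that

$$\sigma\not\equiv0,\qquad |\sigma(z)|\le C\min(|z|,|z|^2). \tag{2}$$

By dominated convergence, $\sigma$ then maps $L^2$ continuously into $L^1\cap L^2$, and so does $s_\eta$.

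**Definition 2.** *For a $\sigma$-finite measure space $Y$ and a subspace $V\subset L^2(Y)$, let $[V]$ be the closed linear span of $\{\sigma\circ v:v\in V\}$.*

Since $\sigma$ is Lipschitz, $[V]$ depends only on the closure of $V$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $\varphi:\mathbb C^r\to\mathbb C$ be continuous and phase homogeneous, with $|\varphi(z)|\le C|z|$. Then $\varphi(v_1,\dots,v_r)\in[V]$ for all $v_1,\dots,v_r\in V$. In particular, $V\subset[V]$.*

The following lemma is a phase-homogeneous counterpart of the entry-wise separation principle of [6].

**Lemma 2.** *Let $Y$ be a second countable locally compact space with a Radon measure. Let $W$ be a subspace of $C_0(Y)\cap L^2(Y)$, and let $f\in C_0(Y)\cap L^2(Y)$. Suppose that, for all $y,y'\in Y$ and $\theta\in\mathbb T$,*

$$w(y')=\theta w(y)\ \text{ for all } w\in W\quad\Longrightarrow\quad f(y')=\theta f(y).$$

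*Then $f\in[W]$.*

**Proof.** Consider the functions $(y,c)\mapsto cw(y)$ on $Y\times\mathbb T$. By hypothesis, $cf(y)$ is constant on their joint level sets. It also vanishes on their common zero set, as we see by taking $y'=y$ and $\theta=-1$. Given $\delta>0$, the Stone–Weierstrass theorem provides $\mathbf w=(w_1,\dots,w_r)$ and a polynomial $\Pi$ in $z,\bar z$ with $|\Pi(c\mathbf w(y))-cf(y)|\le\delta$. The polynomial $\varphi(z)=\int_{\mathbb T}\bar c\,\Pi(cz)\,dc$ is phase homogeneous, and $\|\varphi(\mathbf w)-f\|_\infty\le\delta$.

Let $\delta<\eta/2$. Since $\mathbf w$ is bounded, Lemma 1 gives $s_\eta(\varphi(\mathbf w))\in[W]$. This function differs from $s_\eta(f)$ by at most $\delta$, and both vanish outside the set $\{|f|>\eta/2\}$, which has finite measure. Let $\delta\to0$ and then $\eta\to0$. $\square$

## 3. Approximation on the Real Line

We identify $\mathcal H^n$ with $L^2(X)$, where $X=\mathbb R\times\{1,\dots,n\}$. The first two layers will supply analytic functions. The third will produce a space with a simple local structure, and the fourth will use up the remaining freedom.

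### 3.1. Spaces Generated by Analytic Functions

Let $W\subset L^2(X)$ be a space of real-analytic functions that vanish at infinity, and assume that $W$ is not identically zero on any channel. Write $y\sim y'$ if there is $\theta\in\mathbb T$ with $w(y')=\theta w(y)$ for all $w\in W$.

**Definition 3.** *A* chart *of $W$ consists of an open interval $I$ in one channel, analytic diffeomorphisms $\tau_1=\mathrm{id},\tau_2,\dots,\tau_r$ of $I$ onto disjoint intervals of $X$, and analytic functions $\vartheta_j:I\to\mathbb T$. We require that some $w\in W$ has no zero in $I$, that the class of each $s\in I$ is $\{\tau_1(s),\dots,\tau_r(s)\}$, and that every $f\in W$ satisfies*

$$f\circ\tau_j=\vartheta_jf\quad\text{on } I,\qquad j=1,\dots,r. \tag{3}$$

For $h\in C_c(I)$, let $f_h$ be the function that satisfies $f_h\circ\tau_j=\vartheta_jh$ and vanishes outside $U=\bigcup_j\tau_j(I)$.

**Lemma 3.** *All but countably many points of $X$ lie in the interval $I$ of some chart. The space $[W]$ consists of all $f\in L^2(X)$ that satisfy (3) almost everywhere for every chart. It is the closed span of the functions $f_h$.*

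**Proof.** Choose $w_0\in W$ that is not identically zero on any channel, and put $u=|w_0|^2$. This analytic function is nonconstant on each channel and vanishes at infinity. Hence it has countably many zeros and critical points, and its level sets at positive values are finite. So $u(y)$ is a positive regular value for all but countably many $y$.

Near such a point, the inverse function theorem and the decay of $u$ give an interval $I$ and analytic diffeomorphisms $\tau_j$ with disjoint images, such that

$$u^{-1}(u(s))=\{\tau_1(s),\dots,\tau_m(s)\},\qquad s\in I.$$

This set contains the class of $s$. Put $\vartheta_j=(w_0\circ\tau_j)/w_0$. Then $\tau_j(s)\sim s$ exactly when all the analytic functions $w\circ\tau_j-\vartheta_jw$ vanish at $s$. For each $j$, this happens either on all of $I$ or on a discrete closed subset of $I$. Away from these discrete sets, we obtain charts by shrinking $I$ and omitting the indices of the second kind. Countably many intervals $I$ suffice, which proves the first assertion.

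The equations (3) pass from $W$ to $[W]$, because $\sigma$ is phase homogeneous. Conversely, each $f_h$ satisfies the hypothesis of Lemma 2 and so lies in $[W]$. For a fixed chart, these functions are dense among the solutions supported in $U$. Each $U$ is a union of classes, and countably many such sets cover almost all of $X$. Thus every solution is an orthogonal sum of solutions, each supported in a single $U$. $\square$

### 3.2. The Rigidity Theorem

**Proposition 1.** *Let $W$ be as above, and let $k,l$ be channels. On an open interval $J$, let $\kappa:J\to\mathbb R$ be analytic with $\kappa'\ne0$, and let $\theta:J\to\mathbb T$ be analytic. Suppose that*

$$\hat f_l(\kappa(\xi))=\theta(\xi)\hat f_k(\xi),\qquad\xi\in J, \tag{4}$$

*for all compactly supported $f\in[W]$. Then $\kappa(\xi)=\pm\xi+\beta$ and $\theta(\xi)=Ce(\delta\xi)$, with $\beta,\delta\in\mathbb R$ and $C\in\mathbb T$.*

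**Proof.** Take a chart with $I$ in channel $k$. Let $t_j(s)$ be the real coordinate of $\tau_j(s)$, and put $a_j=\vartheta_j|t_j'|$. Define

$$\Phi_k(s,\xi)=\sum_j a_j(s)\,e(\xi t_j(s)),\qquad \Phi_l(s,\eta)=\sum_m a_m(s)\,e(\eta t_m(s)),$$

where $j$ runs over the maps of the chart into channel $k$, and $m$ over those into channel $l$. The $k$th component of $\hat f_h$ is $\int h(s)\Phi_k(s,\cdot)\,ds$, and similarly for $l$. Since $h$ is arbitrary, (4) gives

$$\Phi_l(s,\kappa(\xi))=\theta(\xi)\,\Phi_k(s,\xi),\qquad (s,\xi)\in I\times J. \tag{5}$$

Within one channel, the numbers $t_j(s)$ are distinct. Hence $\Phi_k(s,\cdot)\not\equiv0$, and neither sum is empty.

Within one channel, the functions $t_j'$ are also distinct. Otherwise two of the $t_j$ would differ by a constant $d\neq0$. Then $|w(t+d)|^2=|w(t)|^2$ would hold in that channel on an interval, and hence everywhere, for each $w\in W$. This contradicts the decay of $W$. After shrinking $I$, we may assume that

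$$\text{within one channel, the slopes } t_j'(s) \text{ are nonzero and distinct for every } s\in I. \tag{6}$$

Fix $s_0\in I$.

*Step 1: $\kappa$ is algebraic.* For fixed $\xi$, equation (5) says that the functions $a_me(\eta t_m)$ and $a_je(\xi t_j)$ of the variable $s$ are linearly dependent when $\eta=\kappa(\xi)$. Their Wronskian at $s_0$, divided by the exponential factors, is a polynomial $P(\xi,\eta)$. Its homogeneous part of top degree is a nonzero multiple of the Vandermonde determinant of the linear forms $\eta t_m'(s_0)$ and $\xi t_j'(s_0)$. These forms are distinct by (6), so $P\neq0$. Since $P(\xi,\kappa(\xi))=0$ on $J$, the function $\kappa$ is algebraic.

*Step 2: $\kappa$ is affine.* We use the classical fact that if $g_1,\dots,g_q$ are algebraic functions with nonconstant differences, then $e^{g_1},\dots,e^{g_q}$ are linearly independent over the algebraic functions. To see this, divide a shortest relation by its first term and differentiate. The result is shorter and hence trivial, so $e^g$ is algebraic for some nonconstant algebraic $g$. This is impossible, because $e^g$ has an essential singularity at a pole of $g$.

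Since $\theta$ does not depend on $s$, equation (5) implies $\Phi_l\,\partial_s\Phi_k-\Phi_k\,\partial_s\Phi_l=0$. At $s_0$, this reads

$$\sum_{m,j}\Big(a_ma_j'-a_ja_m'+2\pi i\,a_ma_j\big(\kappa(\xi)t_m'-\xi t_j'\big)\Big)\,e\big(\kappa(\xi)t_m+\xi t_j\big)=0 .$$

Suppose that $\kappa$ is not affine, so that $1,\xi,\kappa$ are linearly independent. Then the exponents have nonconstant differences, and no coefficient vanishes identically. This contradicts the fact just recalled. Hence $\kappa(\xi)=\rho\xi+\beta$ with $\rho\ne0$.

*Step 3: comparison of top frequencies.* Let $a(s)e(\xi t(s))$ be the term of $\Phi_k$ with the largest $t_j$. Consider a nonempty finite sum

$$D(s,\xi)=\sum_q d_q(s)\,e(\xi v_q(s))$$

on a subinterval of $I$, with nonvanishing analytic $d_q$ and pointwise distinct real analytic $v_q$. Let $d(s)e(\xi v(s))$ be its term with the largest $v_q$. We claim:

$$\text{if } D(s,\xi)=\vartheta(\xi)\Phi_k(s,\xi)\text{ for some function }\vartheta,\text{ then } v'=t' \text{ and } d/a \text{ is constant}. \tag{7}$$

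Indeed, for fixed $s$, the expression $D\,\partial_s\Phi_k-\Phi_k\,\partial_sD$ is an exponential polynomial in $\xi$ that vanishes on $J$. Its largest frequency $v+t$ arises from just one pair of terms. The coefficient of that frequency is $da'-ad'+2\pi i\xi\,ad\,(v'-t')$, which must be the zero polynomial. This proves (7).

Apply (7) to $D=\Phi_l(s,\rho\xi+\beta)$, and let $m_0$ be the index of its top term. We obtain constants $\delta$ and $C$ with

$$\rho t_{m_0}=t+\delta,\qquad a_{m_0}e(\beta t_{m_0})=Ca. \tag{8}$$

Now consider

$$D_1=\Phi_l(s,\rho\xi+\beta)-Ce(\delta\xi)\Phi_k(s,\xi)=\big(\theta(\xi)-Ce(\delta\xi)\big)\Phi_k(s,\xi).$$

The top terms cancel by (8). The remaining frequencies are $\rho t_m$ with $m\neq m_0$, and $t_j+\delta$ with $t_j\ne t$. By (6), none of them has derivative $t'=\rho t_{m_0}'$.

If $D_1\not\equiv0$, we can collect terms and pass to a subinterval on which (7) applies, which gives a contradiction. Therefore $\theta(\xi)=Ce(\delta\xi)$, and $|C|=1$. Taking moduli in (8) gives $|t_{m_0}'|=|t'|=|\rho|\,|t_{m_0}'|$, so $|\rho|=1$. $\square$

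**Theorem 4.** *Let $\sigma$ be admissible and let $V=S_0$ be any subspace of $\mathcal H^n$. Let $S_k$ be the closed span of $\sigma(S_{k-1})$ for odd $k$, and of $\hat\sigma(S_{k-1})$ for even $k$. Then $S_4=V^\sharp$.*

**Proof.** Clearly $S_4\subset V^\sharp$. For the converse, assume (2) and discard the channels on which $V$ vanishes. By Lemma 1, $V\subset S_1\subset S_2\subset S_3$.

The integrable elements of $S_1$ are dense in $S_1$, and their Fourier transforms $w$ lie in $C_0(X)$. For such $w$, the function $s_\eta(\sigma(w))$ has compact support. It lies in $\mathcal FS_2$ by Lemma 1, and it tends to $\sigma(w)$ as $\eta\to0$. Hence the space $W$ of band-limited elements of $S_2$ is dense in $S_2$. Its elements are analytic and vanish at infinity, and $S_3=[W]$.

By Lemma 3, the compactly supported elements of $S_3$ are dense in $S_3$. Their Fourier transforms form a space $W'$ of analytic functions vanishing at infinity, and $\mathcal FS_4=[W']$. By Proposition 1, every equation (3) belonging to a chart of $W'$ has the form

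$$\hat f_l(\pm\xi+\beta)=Ce(\delta\xi)\hat f_k(\xi)$$

on an interval. By analyticity, it holds on all of $\mathbb R$ for the elements of $W'$. It is therefore a relation $f_l=\gamma f_k$ that holds on $S_3$, and in particular on $V$. So the Fourier transform of each element of $V^\sharp$ satisfies all chart equations of $W'$. Lemma 3 gives $V^\sharp\subset S_4$. $\square$

**Corollary 1.** *Theorem 2 holds.*

**Proof.** The listed spaces are stable. Conversely, a stable closed subspace $S$ equals $S^\sharp$ by Theorem 4. If $S\neq\{0\}$, the only operator $c\pi(\lambda)$ that fixes $S$ pointwise is the identity. The quotient of two operators $c\pi(\lambda)R$ has the form $c\pi(\lambda)$, so at most one such operator fixes $S$ pointwise. Hence $S$ is $\mathcal H$ or the fixed space of that operator. $\square$

### 3.3. From Rigidity to Approximation

Let $\mathcal N_0$ be any linear space of continuous maps $\mathcal H\to\mathcal H$. Define $\mathcal N_k$ as the span of $\sigma\circ\mathcal N_{k-1}$ for odd $k$, and of $\hat\sigma\circ\mathcal N_{k-1}$ for even $k$. Thus $\mathcal N_6$ consists of the networks (1) whose first layer $W_0$ has entries in $\mathcal N_0$.

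**Theorem 5.** *Let $\sigma$ be admissible. A continuous map $F:\mathcal H\to\mathcal H$ can be approximated by $\mathcal N_6$ if and only if, for all $x,y\in\mathcal H$ and $\gamma\in\mathcal G$,*

$$Ny=\gamma Nx\ \text{ for all } N\in\mathcal N_0\quad\Longrightarrow\quad Fy=\gamma Fx. \tag{9}$$

**Proof.** Necessity holds because relations are preserved by layers and by limits. For sufficiency, assume (2) and put $F_\eta=s_\eta\circ F$.

*Two inputs.* Fix $x,y\in\mathcal H$, and let $V_k=\{(Nx,Ny):N\in\mathcal N_k\}$. By Theorem 4, $V_4$ is dense in $V_0^\sharp$. By (9), the pair $f=(Fx,Fy)$ lies in $V_0^\sharp$.

Since $\sigma:L^2\to L^1$ is continuous, the $L^1$-closure of $V_5$ contains $\sigma(V_0^\sharp)$. For $0<a<b$, the function $u=\mathbf 1_{\{a<|f|\le b\}}f/|f|$ belongs to $V_0^\sharp$, and $\sigma(cu)=\sigma(c)u$ for $c>0$. Choosing $c$ with $\sigma(c)\ne0$, we see that $u$ lies in the $L^1$-closure of $V_5$. Linear combinations of such functions approximate $s_\eta(f)$ in $L^1$. Consequently,

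$$\big(\widehat{F_\eta x},\widehat{F_\eta y}\big)\ \text{ is a uniform limit of pairs }\ \big(\widehat{Nx},\widehat{Ny}\big),\quad N\in\mathcal N_5. \tag{10}$$

*A compact set of inputs.* Let $K\subset\mathcal H$ be compact. We use the duality argument of Cybenko [12]. Every bounded linear functional on $C(K;\mathcal H)$ has the form $G\mapsto\int_K\langle Gx,h(x)\rangle\,d\mu(x)$, where $\mu$ is a finite positive Radon measure and $h$ is bounded and measurable [13]. By the Hahn–Banach theorem, it suffices to show that $F$ lies in the closure of $\mathcal N_6$ in $L^2(\mu;\mathcal H)$ for every such $\mu$.

Give $Y=K\times\mathbb R$ the product of $\mu$ and Lebesgue measure. Let $W$ be the space of functions $(x,\xi)\mapsto\widehat{Nx}(\xi)$, with $N\in\mathcal N_5$. These maps $N$ are continuous from $K$ into $L^1\cap L^2$, so $W\subset C_0(Y)\cap L^2(Y)$. Likewise, $(x,\xi)\mapsto\widehat{F_\eta x}(\xi)$ lies in $C_0(Y)\cap L^2(Y)$. By (10), this function satisfies the hypothesis of Lemma 2, and so it lies in $[W]$. This says that $F_\eta$ lies in the $L^2(\mu;\mathcal H)$-closure of $\mathcal N_6$. Let $\eta\to0$. $\square$

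### 3.4. Proof of Theorem 1

We first construct the additional channel. Let $g(t)=e^{-\pi t^2}$ and $h(t)=tg(t)$. For $x\ne0$, put

$$u(\lambda)=\langle x,\pi(\lambda)g\rangle,\qquad Q=|u|^2,\qquad \psi(r)=\Big(\frac r{\|Q\|_\infty}-\frac12\Big)_+ ,$$

and define

$$Bx=\int_{\mathbb R^2}\psi(Q(\lambda))\,u(\lambda)\,\pi(\lambda)h\,d\lambda,\qquad B0=0 .$$

**Lemma 4.** *The map $B$ is continuous and commutes with all $c\pi(\lambda)$. Moreover, $BR=-RB$, and $Bx\ne0$ whenever $x\ne0$.*

**Proof.** The map $x\mapsto u$ is bounded into $L^2(\mathbb R^2)\cap C_0(\mathbb R^2)$, and synthesis with the window $h$ is bounded on $L^2(\mathbb R^2)$. This gives continuity. Equivariance follows by a change of variable, and $BR=-RB$ holds because $g$ is even and $h$ is odd.

Let $x\neq0$. Since $\psi(Q)$ has compact support, $Bx$ is a Schwartz function. Let $A=t+\frac1{2\pi}\frac d{dt}$ and $v(\lambda)=\langle x,\pi(\lambda)h\rangle$. For $\lambda=(a,b)$, direct computation gives

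$$A\pi(\lambda)h=\pi(\lambda)\Big(\frac g{2\pi}+(a+ib)h\Big),\qquad \bar uv=\frac{\partial_aQ+i\partial_bQ}{4\pi}.$$

Put $\Psi(r)=\int_0^r\psi$. Pairing $Bx$ with the tempered distribution $A^*x$ and integrating by parts, we find

$$\operatorname{Re}\langle A^*x,Bx\rangle=\int\psi(Q)\Big(\frac Q{2\pi}+\frac{\lambda\cdot\nabla Q}{4\pi}\Big)d\lambda=\frac1{2\pi}\int\big(Q\psi(Q)-\Psi(Q)\big)\,d\lambda .$$

The last integrand is nonnegative, and it is positive wherever $\psi(Q)>0$. Hence $Bx\neq0$. $\square$

**Proof of Theorem 1.** In each case, the networks have the stated symmetries, and so do their limits. It remains to verify (9) for a map $F$ with these symmetries. Such a map satisfies $F0=0$. Since $\mathrm{id}\in\mathcal N_0$, the premise of (9) includes $y=\gamma x$, so we may assume $x\neq0$.

In part 1, $F$ commutes with all of $\mathcal G$, and (9) follows.

In part 2, the premise says that $\gamma^{-1}\pi(\mu)^{-1}\gamma\pi(\mu)$ fixes $x$ for every $\mu\in\Lambda^\circ$. If $\gamma=c\pi(\lambda)R$, this commutator is a multiple of $\pi(2\mu)$. That is impossible for $\mu\ne0$, and $\Lambda^\circ\neq\{0\}$. Hence $\gamma=c\pi(\lambda)$. The commutators are then scalars, so they equal $1$. Thus $\lambda\in\Lambda^{\circ\circ}=\Lambda$, and $Fy=\gamma Fx$.

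In part 3, the premise includes $B\gamma x=\gamma Bx$. If $\gamma=c\pi(\lambda)R$, Lemma 4 gives $B\gamma x=-\gamma Bx\ne0$, a contradiction. Hence $\gamma=c\pi(\lambda)$, and again $Fy=\gamma Fx$. $\square$

## 4. Approximation in Prime Dimension

Let $p\ge5$ be prime and $\omega=e^{2\pi i/p}$. The eigenbases of the cyclic subgroups of order $p$ are the standard basis $\mathcal B_\infty$ and the chirp bases

$$\mathcal B_a=\{e_{a,k}:k\in\mathbb Z_p\},\qquad e_{a,k}(n)=p^{-1/2}\omega^{an^2+kn},\qquad a\in\mathbb Z_p.$$

They are mutually unbiased [14]. Every matrix $A$ satisfies the 2-design identity [15]

$$\sum_{a\in\mathbb Z_p\cup\{\infty\}}\ \sum_{b\in\mathcal B_a}\langle Ab,b\rangle\,bb^*=A+(\operatorname{tr}A)I. \tag{11}$$

In this section, $\mathcal G$ is generated by the time-frequency shifts, $\mathbb T$ and $R$ acting on $\mathbb C^p$, and $S^\sharp$ is defined accordingly. This group permutes each basis up to phases. The Fourier transform and the chirp multiplications normalize $\mathcal G$, and they generate a group that permutes the $p+1$ bases transitively.

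Let $\sigma_a$ apply $\sigma$ to the coordinates in $\mathcal B_a$. The networks of Theorem 3 form the smallest linear space $\mathcal N_{\mathcal L}$ of maps that contains the identity and is closed under $N\mapsto\sigma_a\circ N$ for $a\in\mathcal L$. We call a subspace of $(\mathbb C^p)^n$ *stable* if these $\sigma_a$ map it into itself.

By Lemma 2, in each basis of $\mathcal L$ a stable subspace is spanned by *block vectors*. These have disjoint supports, called *blocks*, and their nonzero coordinates have modulus one. We also need the following observation: if $U$ is unitary and monomial in both $\mathcal B_\infty$ and $\mathcal B_0$, then

$$Uf(n)=c\,\omega^{kn}f(rn+s). \tag{12}$$

Indeed, write $Uf(n)=c(n)f(\tau(n))$, and use that $U$ sends $1$ and $\omega^n$ to multiples of characters.

**Lemma 5.** *Let $|\mathcal L|\ge p$. A nonzero stable subspace $S\subset\mathbb C^p$ is either $\mathbb C^p$, a line spanned by a vector of some $\mathcal B_a$, or a time-frequency shift of the space of even vectors or of odd vectors. In particular, $S=S^\sharp$.*

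**Proof.** Let $T_a(u,v,w)$ be the coordinatewise product $u\bar vw$ in $\mathcal B_a$. The space $S$ is closed under $T_a$ for $a\in\mathcal L$. Applying (11) to $A=uv^*$ gives

$$\sum_aT_a(u,v,w)=\langle w,v\rangle u+\langle u,v\rangle w.$$

Hence $S$ is also closed under the remaining product, if there is one. Iterating this product yields all phase-homogeneous polynomials. By the first part of the proof of Lemma 2, $S$ is therefore spanned by block vectors in all $p+1$ bases.

Let $P$ be the orthogonal projection onto $S$. In each basis, its entries have modulus $1/m$ within a block of size $m$ and vanish elsewhere. In particular, the numbers $r_{a,k}=\langle Pe_{a,k},e_{a,k}\rangle$ are rational. For $t\ne0$, identity (11) gives

$$P(q+t,q-t)=\frac1p\sum_{a,k}r_{a,k}\,(\omega^{t})^{4aq+2k}.$$

For fixed $q$, these entries are Galois conjugates, so they are all zero or all nonzero. (This is in the spirit of Schur's multiplier argument; see [16].) If they are nonzero for two values of $q$, the blocks are invariant under two reflections, and hence under a nontrivial translation. So one of the following holds:

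- (a) $P$ is diagonal;
- (b) the blocks are the pairs $\{q+t,q-t\}$, $t\neq0$, for a single $q$, possibly together with $\{q\}$;
- (c) there is a single block, of size $p$.

By transitivity, the same trichotomy holds in every basis.

Suppose that $S$ is spanned by a unit vector $x$. Type (b) is excluded because $p\ge5$. Identity (11) gives $\sum_a\sum_{b\in\mathcal B_a}|\langle x,b\rangle|^4=2$, whereas type (c) in every basis would give $(p+1)/p$. So type (a) occurs, and $x$ is a multiple of a basis vector.

Suppose that $\dim S>1$, so that type (c) is excluded. If $P$ has type (a) in one basis, all its diagonal entries in any other basis equal $\dim S/p$. This number is neither $0$ nor $1/2$, so it is $1$, and $S=\mathbb C^p$. Otherwise $P$ has type (b) in every basis. Then the involution $2P-I$ is monomial in every basis, and it has the form (12) with $r=-1$. It is thus conjugate to $\pm R$ by a time-frequency shift. $\square$

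**Lemma 6.** *Let $|\mathcal L|\ge p$. Every stable subspace $S\subset\mathbb C^p\oplus\mathbb C^p$ satisfies $S=S^\sharp$.*

**Proof.** By transitivity, we may assume that $\infty,0,1\in\mathcal L$. Let $S_1$ and $S_2$ be the coordinate projections of $S$; they are stable. In each basis of $\mathcal L$, the block vectors of $S_1$ are the nonzero first components of the block vectors of $S$.

The space $S'=\{f:(f,0)\in S\}$ is spanned by some of these vectors, and its orthogonal complement $S''$ in $S_1$ is spanned by the others. Both are therefore stable. Suppose that both are nonzero. Then $\dim S_1>1$, so all blocks of $S_1$ have size at most two. By Lemma 5, neither $S'$ nor $S''$ is a line, so each has dimension at least $(p-1)/2$. Hence $\dim S_1\ge p-1$, which forces $S_1=\mathbb C^p$. But then all blocks of $S'$ are singletons, so $S'=\mathbb C^p$, a contradiction.

Thus $S'$ is $\{0\}$ or $S_1$, and similarly in the second coordinate. Either $S=S_1\oplus S_2$, and Lemma 5 finishes the proof, or $S$ is the graph of an isomorphism $U:S_1\to S_2$. In the latter case, $U$ sends block vectors to block vectors in each basis of $\mathcal L$. We must show that $U$ is the restriction of an element of $\mathcal G$.

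The four kinds of spaces in Lemma 5 have different dimensions. After applying time-frequency shifts, we may therefore assume that $S_1$ and $S_2$ are both lines, or both equal to $\mathbb C^p$, to the even vectors, or to the odd vectors. In the last three cases, the basis $\mathcal B_\infty$ gives $Uf(n)=c(n)f(\tau(n))$ with $|c(n)|=1$.

*Lines.* Let $(x,y)$ span $S$, where $x$ and $y$ are multiples of vectors in $\mathcal B_a$ and $\mathcal B_{a'}$. In each basis of $\mathcal L$, their nonzero coordinates have equal moduli. A basis other than $\mathcal B_a$ and $\mathcal B_{a'}$ gives $\|x\|=\|y\|$. If $a\ne a'$, then one of them lies in $\mathcal L$ and gives a ratio of $\sqrt p$ between the norms, a contradiction. So $a=a'$ and $y\in\mathcal Gx$.

*The whole space.* Here $U$ has the form (12). It sends $\omega^{n^2}$ to a multiple of a vector in $\mathcal B_1$, so $r^2=1$ and $U\in\mathcal G$.

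*Even vectors.* Up to phases, the block vectors in $\mathcal B_a$, $a\in\mathbb Z_p$, are $e_{a,0}$ and $e_{a,k}+e_{a,-k}$ with $k\ne0$. Only the first has constant modulus as a function of $n$. Hence $1$ and $\omega^{n^2}$ are eigenvectors of $U$. It follows that $c$ is constant and that $\tau(n)^2=n^2+d$ for some $d$. The set of squares is then invariant under translation by $d$, so $d=0$. Thus $U$ is scalar.

*Odd vectors.* Up to phases, the block vectors in $\mathcal B_a$ are $2p^{-1/2}\omega^{an^2}\sin(2\pi kn/p)$ with $k\neq0$. Taking $a=0$ and $k=1$ gives

$$c(n)\sin(2\pi\tau(n)/p)=C\sin(2\pi rn/p)$$

for some $r\neq0$ and $C\in\mathbb T$. Comparing moduli gives $\tau(n)=\pm rn$, and hence $Uf(n)=Cf(rn)$. The same comparison with $a=1$ shows that $\omega^{(r^2-1)n^2}$ is constant for $n\ne0$. Since $p\ge5$, we obtain $r^2=1$, and $U$ is scalar. $\square$

**Proof of Theorem 3.** All networks and their limits commute with $\mathcal G$.

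Let $|\mathcal L|\ge p$, and let $F$ be continuous and $\mathcal G$-equivariant. For $x,y\in\mathbb C^p$, the space $\{(Nx,Ny):N\in\mathcal N_{\mathcal L}\}$ is stable and contains $(x,y)$. By Lemma 6, it contains $(Fx,Fy)$. Now use coordinates in any basis of $\mathcal L$, and apply Lemma 2 on $K\times\mathbb Z_p$. The duality argument in the proof of Theorem 5 shows that $F$ is a uniform limit of networks on the compact set $K$.

Conversely, suppose that two bases $\mathcal B_a$ and $\mathcal B_{a'}$ are missing from $\mathcal L$. Take $x\in\mathcal B_a$ and $y\in\mathcal B_{a'}$. In every basis of $\mathcal L$, all their coordinates have modulus $p^{-1/2}$. Hence every network, and every limit of networks, multiplies $x$ and $y$ by the same scalar. However, the $\mathcal G$-equivariant map

$$z\mapsto\Big(\sum_{b\in\mathcal B_a}|\langle z,b\rangle|^4\Big)z$$

multiplies $x$ by $1$ and $y$ by $1/p$. $\square$

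## 5. Discussion

On the real line, a pointwise nonlinearity and its Fourier conjugate generate, at depth six, every continuous map compatible with their common symmetries. In $\mathbb C^p$, the same conclusion requires $p$ domains. The obstruction there comes from chirps, which belong to $\mathbb C^p$ but not to $L^2(\mathbb R)$.

Our arguments give no bound on the width, and we do not claim that six layers are necessary. We have not treated composite signal lengths.

The restriction to one real variable is not only technical. Theorem 4 fails on $\mathbb R^8$, even if $\mathcal G$ is enlarged by all volume-preserving linear changes of variable. The example comes from Radeschi's Clifford foliations [17]. Let $P_0,\dots,P_3$ be anticommuting symmetric involutions of $\mathbb R^8$, and let $P_4$ be their product. Let $S$ consist of the square-integrable functions of $|t|^2$ and of $\langle P_jt,t\rangle$, $j\le3$. This space is stable under $\sigma$. It is the closed span of the Gaussians whose matrices lie in $\operatorname{span}\{I,P_0,\dots,P_3\}$. That span is closed under inversion, so $S$ is Fourier invariant and stable under $\hat\sigma$.

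A symmetry that fixes $S$ pointwise is an orthogonal map commuting with $P_0,\dots,P_3$, so it also fixes $\langle P_4t,t\rangle e^{-\pi|t|^2}$. Yet this function is orthogonal to $S$, because the Hopf map $t\mapsto(\langle P_jt,t\rangle)_{j=0}^4$ carries the uniform measure on the 7-sphere to that on the 4-sphere. Finding the first dimension in which such examples occur is an open problem.

## Appendix A. Proof of Lemma 1

We may assume (2). Let $g\perp[V]$, and let $\nu$ be the image of the measure $\bar g\,dy$ under $(v_1,\dots,v_r)$, restricted to $\mathbb C^r\setminus\{0\}$. Then $\int|z|\,d|\nu|<\infty$, and

$$\int\sigma(\langle z,w\rangle)\,d\nu(z)=0\qquad\text{for all } w\in\mathbb C^r.$$

We must show that $\int\varphi\,d\nu=0$.

Write $\sigma(\zeta)=\zeta\,k(\log|\zeta|)$. The function $k$ is bounded, continuous and not identically zero, and $k(u)=O(e^u)$ as $u\to-\infty$. The integral $\int k(u)e^{-i\zeta u}\,du$ is thus a nonzero holomorphic function on the strip $-1<\operatorname{Im}\zeta<0$. Its distributional boundary value on the real axis is the Fourier transform of $k$. By the edge-of-the-wedge theorem, this Fourier transform vanishes on no interval.

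Fix $w$, and let $m$ be the image of the finite measure $\langle z,w\rangle\,d\nu(z)$ under $z\mapsto-\log|\langle z,w\rangle|$. Replacing $w$ by its positive multiples shows that $k*m=0$. Now if $f\in L^1$, $k\in L^\infty$ and $f*k=0$, then $\hat f$ vanishes on the support of $\hat k$ [18, Theorem 9.3]. Taking for $f$ the convolution of $m$ with a Gaussian, we conclude that $m=0$. Therefore

$$\int\psi(\langle z,w\rangle)\,d\nu(z)=0$$

for every continuous phase-homogeneous $\psi:\mathbb C\to\mathbb C$ with $|\psi(\zeta)|\le C|\zeta|$.

Choose $\psi(\zeta)=\int_{\mathbb T}\bar c\,e^{i\operatorname{Re}(c\zeta)}\,dc$. If $\varphi$ is smooth and compactly supported, then $\varphi(z)=\int\Theta(w)e^{i\operatorname{Re}\langle z,w\rangle}\,dw$ for a Schwartz function $\Theta$. If $\varphi$ is also phase homogeneous, averaging over $\mathbb T$ gives

$$\varphi(z)=\int\Theta(w)\,\psi(\langle z,w\rangle)\,dw.$$

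Fubini's theorem now yields $\int\varphi\,d\nu=0$. A general $\varphi$ is a pointwise limit of such functions with a common bound $C'|z|$, obtained by radial cutoff near $0$ and $\infty$ and radial mollification. Dominated convergence completes the proof. $\square$
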